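# The Number of Function Values Needed to Determine the Chebyshev Polynomial of Best Approximation

Claude

*Autonomous unpublished manuscript*

**1.** The functions to be approximated are real and continuous on $[0,1]$, and $\|\cdot\|$ is the maximum norm there. For $n\ge1$ we write $P_n$ for the real polynomials of degree at most $n$, $E_n(f)$ for the distance from $f$ to $P_n$, and $\hat p=\hat p_n(f)$ for the element of $P_n$ nearest to $f$. If $C\subset[0,1]$ is finite and has more than $n$ points, $q_C$ denotes the element of $P_n$ nearest to $f$ on $C$. Unlike $\hat p$, it is obtained from finitely many values of $f$ by finitely many arithmetic operations.

**2.** De la Vallée Poussin [1] proved that $\|q_C-\hat p\|\le\eta$ once $C$ is dense enough. Shisha [2] wrote down such a $C$ for a function with Lipschitz constant $\lambda$, given a bound for $|f|$ and a positive lower bound $\rho_1$ for $E_n(f)$. When $n$ is comparable with $\lambda/\rho_1$, his set has $\eta^{-1}\exp O(n^3)$ points.

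The underlying facts are the Lipschitz continuity of $\hat p$ at $f$ (Freud [3]) and strong uniqueness (Newman and Shapiro [4]). Effective forms are due to Bridges [5], Ko [6] and Kohlenbach [7]; the last reduces the exponent to $O(n\log n)$. We know of no matching lower bound, either for the sets $C$ or for other ways of computing $\hat p$.

Kroó [8], [9] studied the order of the modulus of continuity of $f\mapsto\hat p$ on smoothness classes. We have not been able to consult these two papers. In Theorem 3(b),(c) we therefore claim as new only the exact constant and the exact exponent.

**3.** We shall find the exact exponential rate at which the number of points must grow, and show that no method, adaptive or randomized, has a better rate. In the Lipschitz case, if $n\to\infty$, $2n\rho_1/\lambda\to\tau\in(0,\pi/2)$ and $\eta\le\rho_1$, the least number of values is
$$(\lambda/\eta)\exp\{(\Phi(\tau)+o(1))\,\lambda/(2\rho_1)\},$$
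where $\Phi(\tau)>0$ is defined by (2) below. The same $\Phi$ governs every concave modulus of continuity (Theorem 1). Theorem 2 supplies a set $C$ of simply exponential size in closed form.

Theorem 3 dispenses with $\rho_1$ and treats all degrees at once. It shows, for instance, that in the worst degree at least $3^{(1-o(1))\lambda/(2\eta)}$ values are needed to find $\hat p$ within $\eta$, although about $\lambda/(2\eta)$ values determine $f$ itself within $\eta$.

Our upper bounds develop a device of [2, §7], where the alternation points are studied through a polynomial that is closer to $f$ than $\hat p$ is. We apply it locally, together with the theorem of Favard, Ahiezer and Krein and Korneichuk's intermediate approximation (for both, see [10]). For the use of potentials in the study of alternation points, see [11]. Hiding a small peak between the sample points is a standard idea [12].

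**4.** Fix a continuous, concave, strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. Let $H_\omega$ be the class of $f$ with $|f(x)-f(y)|\le\omega(|x-y|)$. The function $\omega$ is subadditive, and with $c_0=2\{\omega(1)-\omega(\frac12)\}$,
$$\omega(at)\le a\omega(t)\ \ (a\ge1),\qquad \omega(t)\ge t\omega(1),\qquad \omega(t)-\omega(s)\ge c_0(t-s)\ \ (s<t\le\tfrac12).\tag{1}$$
We write Shisha's $\rho_1$ as $\omega(h)/2$, with $0<h\le\frac12$, and put
$$\mathcal F(n,h)=\{f\in H_\omega:\ E_n(f)\ge\omega(h)/2\}.$$

A *method using $N$ values* evaluates $f$ at $N$ points, each of which may depend on the earlier values and on random choices. It then returns a function on $[0,1]$, not necessarily a polynomial. It *has error $\eta$* on a class if, for every $f$ in the class, the result is within $\eta$ of $\hat p_n(f)$ throughout $[0,1]$ with probability at least $2/3$.

Let $w(t)=1/\{\pi\sqrt{t(1-t)}\}$. For $0\le\tau\le\pi/2$, let $\mathcal M_\tau$ consist of the positive measures on $[0,1]$ with mass $\tau$ and density at most $\sigma=\max\{1,\tau w\}$. Put
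$$U_\nu(x)=\int\log|x-t|\,d\nu(t),\qquad \Phi(\tau)=\max_{\nu\in\mathcal M_\tau}\ \max_{0\le x,y\le1}\{U_\nu(x)-U_\nu(y)\}.\tag{2}$$

**THEOREM 1.** *Let $0<\tau<\pi/2$. Let $h\to0$ and $nh\to\tau$, and let $\eta$ vary arbitrarily subject to $0<\eta\le\omega(h)/2$. Let $N$ be either of the following numbers:*

*(i) the least cardinality of a set $C$ such that $\|q_C-\hat p\|\le\eta$ for every $f\in\mathcal F(n,h)$;*

*(ii) the least number of values used by a method having error $\eta$ on $\mathcal F(n,h)$.*

*Then*
$$\omega(1/N)=\eta\,\exp\{-(\Phi(\tau)+o(1))/h\}.\tag{3}$$

REMARK 1. We have $\sigma\in L^{3/2}$, and $x\mapsto\log|x-\cdot|$ is continuous into $L^3$. Hence the $U_\nu$ are equicontinuous, and they converge uniformly when the densities converge weakly in $L^{3/2}$. In particular, the maximum in (2) exists.

REMARK 2. The potential of $w\,dt$ is constant on $[0,1]$, so $\Phi(0)=\Phi(\pi/2)=0$. If $0<\tau<\pi/2$, then $\tau w<1$ near $\frac12$. Moving a little of the mass of $\tau w\,dt$ from near $0$ to near $\frac12$ shows that $\Phi(\tau)>0$. Lebesgue measure on $[\frac13,1]$, with $x=0$ and $y=\frac23$, gives $\Phi(\frac23)\ge\log3$.

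REMARK 3. Let $0<\tau<\pi/2$, and let $\nu,x,y$ be extremal in (2). Then $x\ne y$, and $\nu$ maximizes the integral of $\log(|x-t|/|y-t|)$, a function whose level sets are finite. Since $0<\tau<\int\sigma$, there is a $c\in(0,\infty)$ such that the density of $\nu$ is $\sigma$ on
$$\{t:\ |t-x|\ge c\,|t-y|\}$$
and $0$ elsewhere. Thus $\Phi(\tau)$ is the maximum of an explicit integral over two parameters. Moreover, the support of $\nu$ consists of at most two intervals, contains every minimum point of $U_\nu$, and contains no maximum point.

**5.** The proof of Theorem 1 rests on three lemmas. We shall often put $x=(1-\cos\theta)/2$. Let $C_N$ be the set of the $N+1$ points corresponding to $\theta=k\pi/N$, $k=0,\dots,N$.

If $E_n(f)>0$, let $x_0<\dots<x_{n+1}$ be points at which $f-\hat p=e_iE_n(f)$, with alternating signs $e_i$. Let $\theta_i\in[0,\pi]$ be their angles, and put
$$L=\max_{j\ne k}\ \max_{0\le x\le1}\ \prod_{i\ne j,k}\frac{|x-x_i|}{|x_j-x_i|}.$$
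The first lemma is essentially known; compare [1], [13].

**LEMMA 1.** *If $E_n(f)>0$, then for every $q\in P_n$,*
$$\|q-\hat p\|\le(n+1)L\,\{\|f-q\|-E_n(f)\}.\tag{4}$$
*If $f\in H_\omega$, $N\ge4n$ and $q=q_{C_N}$, then*
$$\|f-q\|\le\max_{C_N}|f-q|+8n\,\omega(1/N)\le E_n(f)+8n\,\omega(1/N).\tag{5}$$

*Proof.* Let $\varepsilon=\|f-q\|-E_n(f)$. Then $r=\hat p-q$ satisfies $e_ir(x_i)\le\varepsilon$ for all $i$. These inequalities define a bounded polyhedron in $P_n$. Indeed, if all $e_ir(x_i)\le0$, the terms of the vanishing $(n+1)$st divided difference of $r$ have one sign, and so $r=0$. At a vertex, $n+1$ of the inequalities are equalities, and Lagrange's formula bounds its norm by $(n+1)L\varepsilon$. This proves (4).

Every angle is within $\pi/(2N)$ of one belonging to $C_N$, and the corresponding points differ by less than $1/N$. On $C_N$ we have $|q-f(0)|\le2\omega(1)$. Bernstein's inequality in $\theta$ gives $\|q-f(0)\|\le4\omega(1)$. It then shows that $q$ changes between the two points by at most $2\pi n\omega(1)/N\le7n\omega(1/N)$. This proves (5). ∎

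**LEMMA 2.** *If $\mathcal F(n,h)$ is not empty, then $(n+1)h\le\pi/2$. If $h\to0$, $nh\to\tau\in[0,\pi/2]$, and $f\in\mathcal F(n,h)$ varies with $h$, then*
$$\limsup h\log L\le\Phi(\tau).$$

*Proof.* Let $\lambda$ be the slope of a supporting line of $\omega$ at $h$. Then $\lambda\ge c_0$ and $\omega(t)\le\lambda t+2b$, where $2b=\omega(h)-\lambda h\ge0$. The function
$$f_1(x)=b+\min_y\{f(y)+\lambda|x-y|\}$$
has Lipschitz constant $\lambda$, and $\|f-f_1\|\le b$. Put $\varphi(\theta)=f_1((1-\cos\theta)/2)$.

The theorem of Favard, Ahiezer and Krein states that a $2\pi$-periodic function with Lipschitz constant $\Lambda$ lies within $\pi\Lambda/\{2(m+1)\}$ of a trigonometric polynomial of order $m$. Applied to the even function $\varphi$, it gives
$$E_m(f)\le b+\pi\lambda/\{4(m+1)\}.\tag{6}$$
Taking $m=n$ proves the first assertion.

(a) We show that, uniformly in $j$ and in $0<r<1$,
$$h\sum_{i\ne j}\log^+\frac r{|\theta_i-\theta_j|}\le2r\max\Big\{\frac{nh}\pi,\ \frac{\sin\theta_j+r}2\Big\}+O\Big(h\log\frac1h\Big).\tag{7}$$
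On $J=[\theta_j-r,\theta_j+r]\cap[0,\pi]$ the function $\varphi$ has Lipschitz constant $\lambda(\sin\theta_j+r)/2$. Extend $\varphi|_J$ by constants to $[0,\pi]$, and then evenly and periodically. The extension has the same Lipschitz constant and differs from $\varphi$ by at most $\lambda$. Let
$$m=\max\Big\{n,\ \Big\lceil\frac{\pi(\sin\theta_j+r)}{2h(1-h)}\Big\rceil\Big\}.$$
There is a trigonometric polynomial $Q$ of order $m$ within $(1-h)\lambda h/2$ of the extension.

On $J$ we have $|Q-f|\le\omega(h)/2-\lambda h^2/2$. Hence $Y=Q-\hat p$, regarded as a function of $\theta$, satisfies $e_iY(\theta_i)\ge\lambda h^2/2$ whenever $\theta_i\in J$. On the real axis $|Y|\le2\omega(1)+2\lambda$. Since $Y$ has order at most $m$ and $\lambda\ge c_0$,
$$|Y(z)|\le O(h^{-2})\,|Y(\theta_j)|\,e^{m|\operatorname{Im}z|}.$$
By Jensen's formula, the sum of $\log^+(r/|z-\theta_j|)$ over the zeros $z$ of $Y$ is at most $2mr/\pi+O(\log(1/h))$. Between each $\theta_i\in J$, $i\ne j$, and its neighbor on the side of $\theta_j$ lies a zero, and these zeros are distinct. This proves (7).

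(b) Pass to a subsequence along which $h\log L$ tends to its upper limit and $h\sum\delta_{\theta_i}$ tends weakly to a measure $\mu$, of mass $\tau$. Any $\theta$ in the support of $\mu$ is a limit of alternation angles. Truncate the kernel in (7), pass to the limit, and remove the truncation. This gives
$$\int_0^r\frac{\mu((\theta-t,\theta+t))}{t}\,dt=\int\log^+\frac r{|\psi-\theta|}\,d\mu(\psi)\le2r\max\Big\{\frac\tau\pi,\frac{\sin\theta+r}2\Big\}.$$
As $t\to0$, the quotient $\mu((\theta-t,\theta+t))/(2t)$ tends almost everywhere to the density of the absolutely continuous part of $\mu$. It tends to $\infty$ almost everywhere with respect to the singular part. Dividing by $2r$ and letting $r\to0$, we find that $\mu$ is absolutely continuous, with density at most $\max\{\tau/\pi,\frac12\sin\theta\}$. This says that its image $\nu$ on $[0,1]$ belongs to $\mathcal M_\tau$.

(c) Let $x,j,k$ realize $L$. We may suppose that $x\to x^*$ and $x_j\to y$. Truncating the logarithm from below, we obtain
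$$\limsup h\sum_{i\ne j,k}\log|x-x_i|\le U_\nu(x^*).\tag{8}$$
Also $|x_i-x_j|\ge\sin^2\frac12(\theta_i-\theta_j)\ge(\theta_i-\theta_j)^2/\pi^2$, and therefore
$$\log|x_i-x_j|\ge\max\{\log|x_i-x_j|,\ 2\log(r/\pi)\}-2\log^+(r/|\theta_i-\theta_j|).$$
The first term on the right is a continuous function of $x_i$ and $x_j$. By (7),
$$\liminf h\sum_{i\ne j,k}\log|x_j-x_i|\ge U_\nu(y)-O(r).$$
Letting $r\to0$, we get $\limsup h\log L\le U_\nu(x^*)-U_\nu(y)\le\Phi(\tau)$. ∎

**LEMMA 3.** *Let $\tau,h,n,\eta$ be as in Theorem 1, and fix $0<\delta<\Phi(\tau)$. Define $\varepsilon$ and $d$ by*
$$\varepsilon=\eta\exp\{-(\Phi(\tau)-\delta)/h\}=h^2\omega(d).$$
*For all sufficiently small $h$ there are a function $f$, disjoint intervals $I_1,I_2$ of length $2h^7$, and $p_1,p_2\in P_n$ with $\|p_1-p_2\|>2\eta$, having the following property. Whenever $(\xi-d,\xi+d)\subset I_k$, there is an $f_\xi\in\mathcal F(n,h)$ which equals $f$ outside $(\xi-d,\xi+d)$ and satisfies*
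$$\|f_\xi-f\|\le\varepsilon,\qquad \hat p_n(f_\xi)=p_k.$$

*Proof.* Call a quantity *negligible* if it is $O(e^{-c/h})$ for some $c>0$.

(a) *The measure.* Let $\nu,x^*,y$ be extremal in (2), and let $S$ be the support of $\nu$. By Remark 3, $S$ has a neighborhood $S^*$ in $[0,1]$, made up of finitely many closed intervals, such that $\max_{S^*}U_\nu<U_\nu(x^*)$.

Enlarge $S$ slightly, and then remove much smaller neighborhoods of $0$, $1$ and the two points where $\tau w=1$. We obtain a finite union $D$ of disjoint closed intervals in the interior of $S^*\cap(0,1)$, with $\int_D\sigma>\tau$. Its components form two sets: $D_1$, on which $\sigma=1$, and $D_2$, on which $\sigma=\tau w$.

Choose $\alpha<1$ with $\alpha\int_D\sigma>\tau$. Let $\nu'$ have density $\alpha\sigma$ on $D\cap[0,t_0]$ and $0$ elsewhere, where $t_0$ is chosen to make the mass $\tau$. Its density can be brought as close to that of $\nu$ in $L^{3/2}$ as we please. By Remark 1, and since $y\in S$, we can fix these choices so that $U=U_{\nu'}$ satisfies
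$$\max_{S^*}U<U(x^*),\qquad U(x^*)-U(y')\ge\Phi(\tau)-\delta/2\tag{9}$$
for some interior point $y'$ of the support of $\nu'$.

(b) *The oscillation.* On $D_1$ it will come from the function, and on $D_2$ from the approximating polynomial. Put
$$h_1=h/\alpha,\qquad a=(1-2h^2)\,\omega(h_1)/2,\qquad \rho=a-h^4.$$
By (1), for small $h$,
$$\rho-h^4\ge(1+h^2)\,\omega(h)/2.\tag{10}$$
Let $g$ be a continuous piecewise linear function vanishing outside $D_1$, with $|g|\le a$ and $|g'|\le2a/h_1$. We require it to take the values $\pm a$ alternately, at points $h_1$ apart, along each component of $D_1$ up to a distance $O(h)$ from its ends.

Fix a compact neighborhood $V\subset S^*\cap(0,1)$ of $D_2$, disjoint from $D_1$. Fix a continuous function with values in $[0,1]$, equal to $1$ near $D_2$ and supported in the interior of $V$. Let $\chi$ be its Bernstein polynomial of degree $n-\lfloor\alpha n\rfloor$. Then $0\le\chi\le1$. By the exponential bound for binomial tails, $1-\chi$ is negligible on $D_2$ and $\chi$ is negligible outside $V$. Put
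$$s(x)=a\,\chi(x)\,T_{\lfloor\alpha n\rfloor}(2x-1)\in P_n,$$
where $T_k$ is the Chebyshev polynomial of degree $k$.

At the peaks of $g$ in $D_1$, and at the extreme points of the Chebyshev factor in $D_2$, $|g-s|$ differs negligibly from $a$. These points have asymptotic density $\alpha\sigma/h$ on $D$, and their mutual distances are at least a constant times $h$. Delete at most one from each component so that the signs of $g-s$ alternate. Keep the first $n+2$ of the remaining points, and call them $x_0<\dots<x_{n+1}$, with signs $e_i$. Then $h\sum\delta_{x_i}\to\nu'$.

Choose $j$ so that $x_j,x_{j+1}\to y'$. Let $I_1,I_2$ be the closed intervals of radius $h^7$ about $x_j,x_{j+1}$. Put
$$\ell(x)=\prod_{i\ne j,j+1}(x-x_i),\qquad u=\pm(1+h^2)\,\eta\,\ell/\|\ell\|,$$
the sign being chosen so that $e_ju>0$ on $I_1\cup I_2$.

As in (8), $h\log|\ell(x)|\le U(x)+o(1)$ uniformly in $x$. Also $h\log|\ell(x^*)|\to U(x^*)$, because $x^*\notin S^*$. By (9), $u$ is negligible on $S^*$, and
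$$2|u|\le\varepsilon\quad\text{on }I_1\cup I_2.\tag{11}$$
By Markov's inequality, $u'$ is negligible on $S^*$ and $s'$ is negligible on $D_1$. By (10), $\|u\|\le\rho-h^4$.

(c) *The function $f$.* Let $f(x)$ be the middle one of the three numbers
$$g(x),\qquad s(x)-\rho+|u(x)|,\qquad s(x)+\rho-|u(x)|.$$
Then $f$ is continuous and piecewise polynomial, and $|f-s|+|u|\le\rho$. We claim that $|f|\le a$ and $|f'|\le2a/h_1$. Only points where $f\ne g$ need examination. Note that $2a/h_1\ge\omega(1)/2$.

Outside $D_1\cup V$ there are no such points, since $g=0$ and $|s|<h^4\le\rho-|u|$ there. At such points of $D_1$, both $f'$ and $|f|-\rho$ are negligible. At such points of $V$ we have $g=0$, $a\ge|s|>a-2h^4$ and $|f|\le2h^4$. The Bernstein–Szegő inequality
$$x(1-x)s'(x)^2\le n^2\{a^2-s(x)^2\}$$
then gives $f'=O(h)$. The claim follows, and by concavity the modulus of continuity of $f$ is at most
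$$2a\min\{1,t/h_1\}\le(1-2h^2)\,\omega(t).\tag{12}$$

Since $(g-s)'=O(h^{-2})$, we have $e_i(g-s)\ge\rho$ within distance $h^7$ of $x_i$. Hence $e_i(f-s)=\rho-|u|$ there.

(d) *The peak.* Put $p_1=s+u$ and $p_2=s-u$. Then $\|p_1-p_2\|>2\eta$ and $\|f-p_1\|\le\rho$. The error $f-p_1$ equals $e_i\rho$ at $x_i$ for $i\ne j,j+1$. It equals $e_{j+1}\rho$ on $I_2$, and $e_j(\rho-2|u|)$ on $I_1$.

Given $(\xi-d,\xi+d)\subset I_1$, put
$$f_\xi(x)=f(x)+e_j\{2|u(x)|-h^2\omega(|x-\xi|)\}^+\qquad(x\in I_1),$$
and $f_\xi=f$ elsewhere. By (11), the added term is at most $\varepsilon$ in modulus and vanishes for $|x-\xi|\ge d$. Its modulus of continuity is at most $2h^2\omega$, since $u'$ is negligible on $I_1$. By (12), $f_\xi\in H_\omega$.

The error $f_\xi-p_1$ has norm $\rho$ and takes the value $e_j\rho$ at $\xi$. It therefore alternates at $n+2$ points. Hence $\hat p_n(f_\xi)=p_1$ and $E_n(f_\xi)=\rho\ge\omega(h)/2$. The same argument applies to $I_2$ and $p_2$, with $j$ and $j+1$ interchanged. ∎

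**6. Proof of Theorem 1.** The number (ii) does not exceed the number (i). It is therefore enough to bound (i) from above and (ii) from below. Fix $0<\delta<\Phi(\tau)$.

Let $N_0$ be the least integer with
$$\omega(1/N_0)\le\eta\exp\{-(\Phi(\tau)+\delta)/h\}.$$
By (1), $N_0\ge4n$ for small $h$. Lemmas 1 and 2 then give, for small $h$ and every $f\in\mathcal F(n,h)$,
$$\|q_{C_{N_0}}-\hat p\|\le8n(n+1)L\,\omega(1/N_0)\le\eta.$$
So $N\le N_0+1$, and
$$\omega(1/N)\ge\tfrac13\,\omega(1/(N_0-1))>\tfrac13\,\eta\exp\{-(\Phi(\tau)+\delta)/h\}.$$

Now let a method using $N$ values have error $\eta$ on $\mathcal F(n,h)$. We may suppose it defined, in any manner, for other functions too. In Lemma 3 the number $d$ is negligible. Each $I_k$ contains $M=\lfloor h^7/d\rfloor$ disjoint open intervals of length $2d$; choose one of them uniformly at random and call its center $\xi_k$.

Fix the random choices of the method and apply it to $f$. With probability at least $1-N/M$, none of its points falls in either chosen interval. In that event it returns the same function for $f_{\xi_1}$ and $f_{\xi_2}$. It then fails for at least one of them, because $\|p_1-p_2\|>2\eta$.

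Averaging over the choices of the method gives $1-N/M\le\frac13+\frac13$. Thus $N\ge M/3\ge h^7/(6d)$, and by (1),
$$\omega(1/N)\le6h^{-7}\omega(d)=6h^{-9}\eta\exp\{-(\Phi(\tau)-\delta)/h\}.$$
Since $\delta$ is arbitrary, (3) follows. ∎

**7.** The term $o(1)$ in (3) came from a compactness argument. The next result is completely explicit. Let $G$ be Catalan's constant, and let
$$B=e^{4G/\pi}=3.2099\ldots.$$

**THEOREM 2.** *Let $f$ be continuous, and suppose $E_m(f)<E_n(f)$. Then for every $q\in P_n$,*
$$\|q-\hat p\|\le16\,(m+1)^7B^m\,\frac{E_n(f)}{E_n(f)-E_m(f)}\,\{\|f-q\|-E_n(f)\}.\tag{13}$$
*In particular, let $f$ have Lipschitz constant $\lambda$, and let $E_n(f)\ge\rho_1>0$ and $\eta>0$. If*
$$m=\lceil\pi\lambda/(4\rho_1)\rceil,\qquad N\ge\max\{4n,\ 128\,(m+1)^9B^m\lambda/\eta\},$$
*then $\|q_{C_N}-\hat p\|\le\eta$.*

*Proof.* We use the inequality $\|Y_1\|\,\|Y_2\|\le B^m\|Y_1Y_2\|$, valid for polynomials whose product has degree at most $m$. It goes back to Kneser [14]; for this form see Pritsker [15].

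Necessarily $m>n$. Let $Y=\hat p_m(f)-\hat p$. Then
$$\|Y\|\le2E_n(f),\qquad e_iY(x_i)\ge E_n(f)-E_m(f).$$
So $Y$ has zeros $z_i\in(x_{i-1},x_i)$, $i=1,\dots,n+1$. Put $Z(x)=\prod(x-z_i)$ and $W(x)=\prod(x-x_i)$. By interlacing,
$$\prod_{i\ne j,k}|x_j-x_i|\ge\prod_{i\ne j}|x_j-x_i|\ge|Z(x_j)|\ge\frac{E_n(f)-E_m(f)}{\|Y/Z\|}.$$

Let $1\le i\le n$. We have $|x-x_i|\le|x-z_i|$ if $x_i\le x$, and $|x-x_i|\le|x-z_{i+1}|$ if $x_i>x$. The two remaining factors of $W(x)$ are at most $1$ in modulus. Hence for each $x$ there is an $l$ with $|W(x)|\le|Z(x)/(x-z_l)|$.

By the mean value theorem and Markov's inequality, removing a factor $x-z$, $z\in[0,1]$, from a polynomial of degree at most $m+1$ multiplies its norm by at most $2(m+1)^2$. Using this three times, we get
$$\prod_{i\ne j,k}|x-x_i|\le8(m+1)^6\|Z\|.$$
Since $\|Z\|\,\|Y/Z\|\le2B^mE_n(f)$, inequality (13) follows from (4).

In the Lipschitz case, (6) holds with $b=0$ and gives $E_m(f)\le mE_n(f)/(m+1)$. The last assertion now follows from (13) and (5). ∎

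**8.** Put $\kappa=\sup_{0<\tau<\pi/2}\Phi(\tau)$. Remark 2, and a comparison of Theorems 1 and 2 for $\omega(t)=t$, show that
$$\log3\le\kappa\le2G.$$
For $R>1$, let $A_R$ be the class of $f$ with $E_m(f)\le R^{-m}$ for all $m$. By Bernstein's theorem, its members are analytic. For any class $H$, let $\Omega(H,\varepsilon)$ be the supremum of $\|\hat p_n(f)-\hat p_n(g)\|$ over all $n$, all $f\in H$, and all continuous $g$ with $\|f-g\|\le\varepsilon$.

**THEOREM 3.** *(a) Let $N(\eta)$ be the supremum over $n$ of the least number of values used by a method having error $\eta$ on $H_\omega$. Define $h$ by $\omega(h)=2\eta$. Then, as $\eta\to0$,*
$$\omega(1/N(\eta))=\exp\{-(\kappa+o(1))/h\}.$$
*For $\omega(t)=\lambda t$ this reads $N(\eta)=\exp\{(\kappa+o(1))\lambda/(2\eta)\}$.*

*(b) As $\varepsilon\to0$,*
$$\Omega(H_\omega,\varepsilon)=(1+o(1))\ \omega\Big(\frac{\kappa}{\log(1/\varepsilon)}\Big).$$

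*(c) For fixed $R>1$,*
$$\lim_{\varepsilon\to0}\frac{\log\Omega(A_R,\varepsilon)}{\log\varepsilon}=\frac{\log R}{\log R+4G/\pi}.$$

*Proof.* Lemma 2, applied to subsequences, gives
$$(n+1)L\le\exp\{(\kappa+o(1))/h\}\tag{14}$$
uniformly in $n$ and in $f\in\mathcal F(n,h)$.

(a) The lower bound for $N(\eta)$ follows from Theorem 1, with $n=\lfloor\tau/h\rfloor$ and $\Phi(\tau)$ close to $\kappa$.

For the upper bound, fix $0<\alpha<1$ and put $h'=\alpha h$. Evaluate $f$ on $C_N$, where $N$ is least with $\omega(1/N)\le\exp\{-\kappa/(\alpha h')\}$.

If $nh'\le\pi/2$ and the error of $q_{C_N}$ on $C_N$ is at least $\omega(h')/2$, return $q_{C_N}$. In this case $f\in\mathcal F(n,h')$. The distance from $\hat p$ is negligible by Lemma 1 and (14), and hence less than $\eta$.

Otherwise, Lemma 2 or (5) shows that $E_n(f)$ is at most $\omega(h')/2$ plus a negligible quantity. Return the broken line through the data, which differs negligibly from $f$. By (1), it is within $\omega(h)/2=\eta$ of $\hat p$. Letting $\alpha\to1$ proves (a).

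(b) Let $\|f-g\|\le\varepsilon$ and $q=\hat p_n(g)$. Then $\|f-q\|\le E_n(f)+2\varepsilon$, and so
$$\|q-\hat p\|\le2E_n(f)+2\varepsilon.\tag{15}$$
Fix a small $\delta>0$ and take $h=(\kappa+\delta)/\log(1/\varepsilon)$. If $f\in\mathcal F(n,h)$, then $\|q-\hat p\|$ is negligible by (4) and (14). For the other $f\in H_\omega$, (15) bounds it by $\omega(h)+2\varepsilon$. Thus $\Omega(H_\omega,\varepsilon)\le(1+o(1))\omega(h)$.

Conversely, choose $\tau$ with $\Phi(\tau)>\kappa-\delta$. Apply Lemma 3 with
$$h=(\kappa-2\delta)/\log(1/\varepsilon),\qquad n=\lfloor\tau/h\rfloor,\qquad \eta=\omega(h)/2.$$
For $\xi_1\in I_1$ and $\xi_2\in I_2$, the functions $f_{\xi_1},f_{\xi_2}$ differ by at most $\varepsilon$, and their best approximations differ by more than $\omega(h)$. By (1), letting $\delta\to0$ proves (b).

(c) Let $f\in A_R$ and let $m$ be arbitrary. If $E_n(f)\le2R^{-m}$, use (15). Otherwise $E_m(f)<E_n(f)/2$, and we use (13). Hence
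$$\Omega(A_R,\varepsilon)\le4R^{-m}+64(m+1)^7B^m\varepsilon.$$
Choosing $m$ with $(RB)^{-m}$ comparable to $\varepsilon$ gives the required upper bound for $\Omega$.

For the lower bound, let $m=2n+2$ be large and $\gamma=m^{-3}$. Consider $Y(\theta)=\cos m\theta+v(\theta)$, where $v$ is a cosine polynomial of order $m$ with $\|v\|\le\frac1{10}$. On $J_k=\{\theta:|m\theta-k\pi|\le\pi/3\}$ we have $(-1)^kY>0$ and, by Bernstein's inequality, $(-1)^kY''\le-m^2/4$. Outside these intervals $|Y|\le\frac35$. So $Y$ has exactly one critical point $\theta_k$ in $J_k$. It depends continuously on $v$, and
$$|\theta_k-k\pi/m|\le4\|v\|/m,\qquad Y(\theta_k)=(-1)^k+v(k\pi/m)+O(\|v\|^2).$$

The values $v(k\pi/m)$, $0\le k\le m$, may be prescribed freely. If they lie in $[-2\gamma,2\gamma]$, then $\|v\|\le4(m+1)\gamma$, and the last remainder is $O(\gamma/m)$. By Brouwer's fixed point theorem we can therefore choose $v$ so that
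$$|Y(\theta_k)|=1\quad(0\le k\le n+1),\qquad |Y(\theta_k)|=1-\gamma\quad(n+1<k\le m).$$
As a function of $x$, $Y$ lies in $P_m$ and has norm $1$, and $\hat p_n(Y)=0$.

Let $x_k$ correspond to $\theta_k$, and put
$$\ell(x)=\prod_{k=2}^{n+1}(x-x_k),\qquad u=\gamma\ell/\|\ell\|.$$
Let $U$ be the potential of $w\,dt$ restricted to $[0,\frac12]$. As before, $m^{-1}\log|\ell(x)|\le U(x)+o(1)$ uniformly, and $m^{-1}\log|\ell(1)|\to U(1)$. Moreover,
$$U(1)-U(0)=\frac4\pi\int_0^{\pi/4}\log\cot t\,dt=\log B.$$
The sum $U(x)+U(1-x)$ is constant, and $U(x)\le U(1-x)$ for $x\le\frac12$. Hence $U\le U(1)-\frac12\log B$ on $[0,\frac12]$.

It follows that $|u|\le B^{-m+o(m)}$ on $J_0\cup J_1$. With Markov's inequality it also follows that $|du/d\theta|\le B^{-m/2+o(m)}$ on $J_2,\dots,J_{n+1}$. On each of the latter intervals, therefore,
$$|Y-u|\le1-m^2(\theta-\theta_k)^2/8+B^{-m/2+o(m)}|\theta-\theta_k|\le1+B^{-m+o(m)}.$$
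On the part of $[0,\pi]$ outside $J_0,\dots,J_{n+1}$ we have $|Y-u|\le1$. Thus, for some $\beta=B^{-m+o(m)}$,
$$\|Y-u\|\le1+\beta,\qquad (-1)^k(Y-u)(x_k)\ge1-\beta\quad(0\le k\le n+1).$$

Truncate $Y-u$ at $\pm(1-\beta)$, add $u$, and call the result $g$. Then $\|g-Y\|\le2\beta$ and $\hat p_n(g)=u$. Since $R^{-m}Y\in A_R$,
$$\Omega(A_R,\,2\beta R^{-m})\ge m^{-3}R^{-m}$$
for all large even $m$. As $\Omega$ is monotone in $\varepsilon$, this completes the proof of (c). ∎

The same example, with $f=Y$ and $q=u$, shows that $B$ cannot be replaced in (13) by any smaller number, whatever fixed power of $m+1$ is allowed.
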